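# An exact mapping from non-spherical to breathing particles, and hypostaticity, in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of jamming of non-spherical particles rests on a perturbative analogy with breathing particles, which are spheres of adjustable radius. We prove an exact form of this analogy in the plane. Consider any finite packing of convex particles without corners, each with asphericity $\mathcal A=\text{perimeter}^2/(4\pi\,\text{area})\le1+\Delta^2$. There is a packing of disks with the same contacts and the same total area, whose radii differ from the area-equivalent radii by a relative root-mean-square amount of at most $\Delta$. The number of particles, their sizes and $\Delta$ are arbitrary, and the constant $1$ is optimal. Force balance need not be preserved. We then take independent sizes with a bounded density on a positive interval. With high probability the contact number obeys $z\le4+C/\log(1/\Delta)$, uniformly in the system size, for every protocol that starts from well-spread, size-independent positions and has bounded mean logarithmic displacement. Maxwell's criterion would require $z=6$. For breathing disks of bounded size ratio at zero pressure, we also show that the excess contacts produce modes at frequency of order $\Delta$. The exact mapping fails in three dimensions. We do not derive the observed law $z-4\sim\Delta^{1/2}$.

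**Significance.** Slightly non-spherical grains jam with about as many contacts as spheres, although they have more degrees of freedom. Existing explanations expand around a sphere packing or use a mean-field model. We show that, in two dimensions, a change of shape can always be traded for a change of size without altering a single contact, and we find the optimal rate of exchange. This gives a bound on the contact number of polydisperse packings that survives the thermodynamic limit.

---

Frictionless spheres in dimension $d$ jam with $z=2d$ contacts per particle, the smallest number allowed by Maxwell's count, and this fact governs their elasticity and vibrations [1, 2]. Parts of this picture are now theorems. There is recent rigorous work on the mean-field transition [3, 4]. In the plane, $N$ disks with generic radii have at most $2N-3$ contacts, and their jammed packings are isostatic [5, 6]. A similar bound holds for parallel copies, with generic sizes, of one smooth, strictly convex, centrally symmetric body [7].

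Particles that can rotate behave differently. Ellipses have three degrees of freedom, yet their contact number rises continuously from $4$ as they depart from disks [8, 9]. Many convex shapes follow one curve when plotted against $\mathcal A$ [10], and the vibrational spectrum splits into bands [11]. Brito, Ikeda, Urbani, Wyart and Zamponi [12] explained these facts by mapping ellipsoids to the breathing particles (BP) of Ref. [13], with a breathing amplitude proportional to $(\mathcal A-1)^{1/2}$; see also Refs. [14, 15]. Their mapping compares truncated expansions of two potentials. Neither it nor the expansion of Ref. [9] is controlled when $N\to\infty$ at fixed shape. The genericity theorems do not cover this limit either, because a large sample contains many near-coincidences of sizes, which a small asphericity can turn into contacts. The theorems of Koebe [16] and Schramm [17] realize any planar contact graph with prescribed smooth convex shapes, but give no comparison of the sizes in two realizations.

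Here we prove such a comparison, with the optimal constant and no dependence on $N$ (Theorem 1). We use it to bound the contact number by the information that a protocol has about the particle sizes (Theorem 2), and we then treat the intermediate vibrational band of the BP (Theorem 3). All three results come from a sum rule for self-stresses. It combines the conservation of area in Maxwell–Cremona force tilings [18] with the hyperbolic geometry of convex shapes [19, 20]. Mixed volumes were used earlier in the rigidity theory of polytopes [21].

**Particles and shapes –** A *particle* is a compact convex subset of the plane with nonempty interior and a unique tangent line at each boundary point. Flat sides are allowed, so spherocylinders and rounded polygons are included. A *packing* is a finite family of particles with disjoint interiors. Its *contact graph* joins the particles that intersect. No point belongs to three particles, because each particle fills an angle $\pi$ at a boundary point.

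The *size* of a particle $K$ is $r(K)=\sqrt{|K|/\pi}$. Its support function is $s_K(\theta)=\max_{\mathbf x\in K}\mathbf x\cdot\mathbf n(\theta)$, where $\mathbf n(\theta)=(\cos\theta,\sin\theta)$. We also write $s_K(\mathbf n)$. On Lipschitz functions of $\theta$ we use the symmetric bilinear form defined by

$$
\langle g,g\rangle=\frac1{2\pi}\int_0^{2\pi}(g^2-g'^2)\,d\theta=\sum_{k\in\mathbb Z}(1-k^2)|\hat g_k|^2. \tag{1}
$$

It is classical that $\langle s_K,s_K\rangle=r(K)^2$ and that $2\pi\langle s_K,1\rangle$ is the perimeter [22]. The kernel of the form consists of the first harmonics, which describe translations. Modulo these, the form has one positive direction and is negative definite on its complement. Hence, whenever $\langle s,s\rangle=1$, the quantity $|g|_*=\sqrt{-\langle g,g\rangle}$ is an inner-product norm on the functions orthogonal to $s$, modulo first harmonics.

The *shape* of $K$ is $s_K/r(K)$. The distance $\ell(K,L)\ge0$ between particles with shapes $s^0$ and $s^1$ is defined by $\cosh\ell=\langle s^0,s^1\rangle$. In particular,

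$$
\sinh\ell(K,\text{disk})=\sqrt{\mathcal A(K)-1}. \tag{2}
$$

The two shapes are joined by the path

$$
s(t)=\frac{\sinh((1-t)\ell)\,s^0+\sinh(t\ell)\,s^1}{\sinh\ell},\qquad 0\le t\le1, \tag{3}
$$

along which $\langle s,s\rangle=1$, $\langle s,\dot s\rangle=0$ and $|\dot s|_*=\ell$. If $\ell=0$, the shapes agree up to translation and we take $s(t)$ constant. Each $s(t)$ is the shape of a particle, since Minkowski sums preserve convexity and uniqueness of tangents. Below, $\|\cdot\|$ is the Euclidean norm.

**Sum rule for self-stresses –** A *network* is a graph drawn in the plane without crossings, with unit vectors $\mathbf n_{ij}=-\mathbf n_{ji}$ on its edges. We require that, when the edges at a vertex $i$ are listed counterclockwise, the vectors $\mathbf n_{ij}$ have angles $\theta_1\le\dots\le\theta_k\le\theta_1+2\pi$.

Every packing gives a network. Choose one point $\mathbf p_{ij}$ in each contact, join it to a fixed interior point of each of the two particles, and let $\mathbf n_{ij}$ be the outer normal of particle $i$ there.

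Let $\mathbf v_{ij}=-\mathbf v_{ji}$ be any vectors on the edges. List those at $i$ counterclockwise as $\mathbf v_1,\dots,\mathbf v_k$, and put $T_i(\mathbf v)=\sum_{\beta<\alpha}\mathbf v_\beta\times\mathbf v_\alpha$. Conservation of tile area is the statement

$$
\sum_j\mathbf v_{ij}=0\ \text{ for all } i\quad\Longrightarrow\quad\sum_iT_i(\mathbf v)=0. \tag{4}
$$

To prove it, consider each connected component separately. Planarity and balance give vectors $\mathbf w$ on the faces with $\mathbf v_{ij}=\mathbf w_{\rm left}-\mathbf w_{\rm right}$. Then $T_i=\sum_j\mathbf w_{\rm right}\times\mathbf w_{\rm left}$, and the two orientations of each edge cancel.

A *self-stress* is a family of real numbers $f_{ij}=f_{ji}$, of either sign, with $\sum_jf_{ij}\mathbf n_{ij}=0$ at every vertex. Let $J$ be the rotation by $\pi/2$. At vertex $i$, set $\theta_{k+1}=\theta_1+2\pi$ and

$$
\phi_i(\theta)=\mathbf n(\theta)\cdot J\sum_{\beta\le\alpha}f_\beta\,\mathbf n(\theta_\beta)\qquad(\theta_\alpha\le\theta\le\theta_{\alpha+1}).
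$$

At an isolated vertex, set $\phi_i=0$. The function $\phi_i$ is continuous and periodic, and $\phi_i+\phi_i''=\sum_\alpha f_\alpha\delta_{\theta_\alpha}$. Integration by parts gives

$$
2\pi\langle\phi_i,g\rangle=\sum_jf_{ij}\,g(\mathbf n_{ij}),\qquad 2\pi\langle\phi_i,\phi_i\rangle=T_i(f\mathbf n). \tag{5}
$$

**Lemma 1.** *Let $f$ be a self-stress of a network and let $s_i$ be any shapes. The local pressures $\Pi_i=\langle\phi_i,s_i\rangle$ satisfy*

$$
\sum_i\Pi_i^2=\sum_i|\phi_i-\Pi_is_i|_*^2. \tag{6}
$$

*If the normals at each vertex are distinct, or if the network comes from a packing, then $\Pi=0$ implies $f=0$.*

*Proof.* The function $\phi_i-\Pi_is_i$ is orthogonal to $s_i$, so $\langle\phi_i,\phi_i\rangle=\Pi_i^2-|\phi_i-\Pi_is_i|_*^2$. These terms sum to zero by Eqs. (4) and (5).

If $\Pi=0$, each $\phi_i$ is a first harmonic, so $\sum_\alpha f_\alpha\delta_{\theta_\alpha}=0$ at each vertex. With distinct normals this gives $f=0$.

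In a packing, suppose that some contact is stressed. Among the stressed contacts with the same tangent line, let $\mathbf p_{ij}$ be the first along that line. The forces with a given normal on a particle sum to zero. Hence $i$ and $j$ have further stressed contacts $\mathbf p_{ik}$ and $\mathbf p_{jl}$ on the line. By convexity, the nearer of these two points lies in three particles, which is impossible. ∎

The last assertion was proved by sign counting for disks [6] and for homothetic, strictly convex, symmetric bodies [7]. Eq. (6) makes it quantitative, with no dependence on the network: the local pressures control the rest of the stress.

**Mapping from convex particles to BP –** By duality, the sum rule says that any change of shapes can be absorbed by a change of sizes that is no larger.

**Theorem 1.** *Let $K_1,\dots,K_N$ be a planar packing with sizes $r_i$. Let $L_1,\dots,L_N$ be any particles, and let $\lambda>\max_i\ell(K_i,L_i)$. There is a packing of translated and dilated copies of the $L_i$, with the same contact graph, whose sizes $R_i$ satisfy*

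$$
\sum_iR_i^2=\sum_ir_i^2,\qquad\sum_i(R_i-r_i)^2\le\lambda^2\sum_ir_i^2. \tag{7}
$$

*In particular, if $\Delta>0$ and $\mathcal A(K_i)\le1+\Delta^2$ for all $i$, there is such a packing of disks with $\lambda=\Delta$.*

The last sentence follows from Eq. (2), since $\operatorname{arsinh}\Delta<\Delta$. For disks, the inequality in Eq. (7) bounds the mean-square change of radius, the quantity that defines the BP model [12]. The positions may move by a large amount.

We deform the shapes along Eq. (3). At time $t$, particle $i$ has support function $\mathbf x_i\cdot\mathbf n+r_is_i(t)$, and its shape moves at speed $\ell_i$.

**Lemma 2.** *Consider a packing at time $t$.*

*(a) At fixed $t$, any chosen contacts can be opened, and all others kept, by an arbitrarily small change of positions and sizes.*

*(b) If $t<1$, there is a vector $\dot r$ with $\|\dot r\|^2\le\sum_ir_i^2\ell_i^2$ such that, for small $\tau>0$, the same contact graph is realized at a time $t+\tau+o(\tau)$ with sizes $r+\tau\dot r+o(\tau)$.*

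*Proof.* The gap

$$
h_{ij}=\max_{|\mathbf n|=1}\big[\mathbf n\cdot(\mathbf x_j-\mathbf x_i)-r_is_i(t)(\mathbf n)-r_js_j(t)(-\mathbf n)\big]
$$

is positive for disjoint particles and zero for touching ones. At a contact, its only maximizer is $\mathbf n_{ij}$. Maximizers at nearby parameters converge to $\mathbf n_{ij}$, so $h_{ij}$ is strictly differentiable in $(\mathbf x,r,t)$ there. For $\dot t=1$,

$$
\dot h_{ij}=\mathbf n_{ij}\cdot(\dot{\mathbf x}_j-\dot{\mathbf x}_i)-g_i(\mathbf n_{ij})-g_j(\mathbf n_{ji}),\qquad g_i=\dot r_is_i+r_i\dot s_i .
$$

A linear dependence among the derivatives of the contact gaps with respect to $(\mathbf x,r)$ is a self-stress with $\Pi=0$. By Lemma 1 there is none, so this derivative is surjective.

We now use the Lyusternik–Graves theorem [23]. If a map $h$ is strictly differentiable at $u_0$ with surjective derivative, then $\operatorname{dist}(u,h^{-1}(y))\le C\|h(u)-y\|$ for $(u,y)$ near $(u_0,h(u_0))$. This proves (a). It also reduces (b) to solving $\dot h=0$, since separated pairs remain separated.

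By Eq. (5), the equations $\dot h=0$ can be solved for $\dot{\mathbf x}$ exactly when every self-stress satisfies

$$
\sum_i\dot r_i\Pi_i=-\sum_ir_i\langle\phi_i,\dot s_i\rangle. \tag{8}
$$

Since $\dot s_i$ is orthogonal to $s_i$, we may replace $\phi_i$ by $\phi_i-\Pi_is_i$ on the right. By Cauchy–Schwarz and Eq. (6), the right side has absolute value at most $\|\Pi\|(\sum_ir_i^2\ell_i^2)^{1/2}$. It is therefore a linear functional of $\Pi$ with at most that norm. Take $\dot r$ to be the vector of least norm that represents it. ∎

A mean-square bound does not stop an individual particle from shrinking to a point. We prevent this by adding auxiliary disks. Their shapes do not move, so they add nothing to the bound in Lemma 2(b).

**Lemma 3.** *Any packing $\mathcal F_0$ can be extended by finitely many disks to a packing $\mathcal F$ with the following property. After at most two members of $\mathcal F$ are deleted, the remaining members of $\mathcal F_0$ lie in one component of the contact graph.*

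*Proof.* First fix a set $S$ of at most two particles and two other particles $K,K'$. We add disks so that $K$ and $K'$ are connected without using $S$. The complement of two compact convex sets is connected. Hence some path $\gamma$ runs from $K$ to $K'$ at distance greater than some $\epsilon>0$ from $S$.

Ignoring $S$, let $U$ be the union of the particles connected to $K$, and let $W$ be the union of the others. While $K'\subset W$, there is a point $\mathbf c\in\gamma$ with

$$
\operatorname{dist}(\mathbf c,U)=\min\{\epsilon,\operatorname{dist}(\mathbf c,W)\}.
$$

This value is positive because $U\cap W=\emptyset$. Add the disk with this radius and center $\mathbf c$. It touches $U$ and overlaps nothing. Either it touches $W$, which then loses a member, or it has radius $\epsilon$. Each case can occur only finitely often, so the process ends.

Obtain $\mathcal F_{k+1}$ from $\mathcal F_k$ by doing this for all $S,K,K'$ in $\mathcal F_k$, and set $\mathcal F=\mathcal F_3$. A set $S\subset\mathcal F$ of at most two members misses one of the three layers $\mathcal F_{k+1}\setminus\mathcal F_k$. For this $k$, the connections in $\mathcal F_{k+1}$ that avoid $S\cap\mathcal F_k$ avoid all of $S$. ∎

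*Proof of Theorem 1.* Denote the initial sizes by $r^0$, and scale so that $\sum_{i\le N}(r_i^0)^2=1$. Put $\ell_*=\max_i\ell_i$ and fix $\mu$ with $\ell_*<\mu<\lambda$. Add three distant disjoint disks of radius $2e^\mu$, called anchors, and then apply Lemma 3.

Call a packing *admissible at time $t$* if it consists of $N$ original particles with shapes $s_i(t)$, the three anchors and some of the other auxiliary disks, and if:

1. all original contacts are present;
2. after any deletion of at most two members, the remaining original particles and anchors lie in one component;
3. $\sum_{i\le N}r_i^2=1$ and $\sum_{i\le N}(r_i-r_i^0)^2\le\mu^2t^2$;
4. each auxiliary disk $j$, anchors included, satisfies $|\log(1+r_j)-\log(1+r_j^0)|\le\mu t$.

The initial packing is admissible. Let $t_*\le1$ be the supremum of the times that have an admissible packing.

*The supremum is attained.* Take admissible packings at times tending to $t_*$, and discard any disks not connected to the anchors. The sizes are bounded and the packings are connected, so the positions are bounded after a translation. Along a subsequence the contact graph $\Gamma$ is constant, and all positions and sizes converge. By condition 4, the limiting anchors have radius greater than $1$.

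Let $Z$ be a component of the subgraph of $\Gamma$ induced by the members whose sizes tend to zero. All of $Z$ converges to one point. Each neighbor of $Z$ converges to a particle containing that point. Thus $Z$ has at most two neighbors, and if it has two, they touch in the limit.

Deleting these neighbors separates $Z$ from a remaining anchor. By condition 2, $Z$ contains no original particle. Remove all such $Z$. A path through $Z$ can be shortened using the contact between its neighbors, so condition 2 survives. The other conditions pass to the limit.

*The supremum equals $1$.* Suppose that $t_*<1$. Lemma 2(b) gives a velocity with $\|\dot r\|\le\ell_*$, where the norm includes the auxiliary disks. Dilate the whole packing so that $\sum_{i\le N}r_i^2$ stays equal to $1$. This replaces $\dot r$ by $\dot r-\beta r$, where $\beta=\sum_{i\le N}r_i\dot r_i$ and $|\beta|\le\ell_*$.

On the original particles, the new velocity is an orthogonal projection of the old one, so its norm is at most $\ell_*$. On an auxiliary disk it is at most $\ell_*(1+r_j)$ in absolute value. Since $\ell_*<\mu$, admissibility extends beyond $t_*$, a contradiction.

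At $t=1$, delete the auxiliary disks, open the unwanted contacts by Lemma 2(a), and restore the total area by a dilation. The resulting change of sizes can be made smaller than $\lambda-\mu$. ∎

**Proposition 1.** *For every $c<1$ and all sufficiently small $\Delta$, there is a packing with $\mathcal A_i\le1+\Delta^2$ such that every disk packing with the same contact graph has $\|R-r\|>c\Delta\|r\|$.*

*Proof.* Let $g(\theta)=\sqrt{\sin^2\theta+\eta^2}-\eta$, with mean $\bar g$. As $\eta\to0$, we have $\bar g\to2/\pi$ and $\langle g,g\rangle\to\langle|\sin|,|\sin|\rangle=0$.

Take a hexagonal patch of the triangular lattice with spacing $2$. On alternate horizontal rows, place particles with support functions $1+\epsilon g$ and $1-\epsilon g$. For small $\epsilon$, exactly the lattice neighbors touch. Between rows this holds because $g$ has period $\pi$. Within a row it holds because $|g(\theta)|\le C_\eta(1-\cos\theta)$. The two sizes and asphericities are

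$$
r_\pm=1\pm\epsilon\bar g+O(\epsilon^2),\qquad\mathcal A_\pm-1=\epsilon^2\big(\bar g^2-\langle g,g\rangle\big)/r_\pm^2 .
$$

The contact graph is 3-connected, so every disk realization has the same faces, one of which is unbounded. The hexagonal packing lemma [24] states that, for a disk surrounded by $k$ hexagonal generations, the ratio of its radius to that of any neighbor tends to $1$ uniformly as $k\to\infty$. It applies far from the boundary and from the unbounded face.

Pair neighbors in adjacent rows. All but $o(N)$ pairs have radius ratio $1+o(1)$, and each such pair contributes at least $(r_+-r_-)^2/2-o(1)$ to $\|R-r\|^2$. Hence $\|R-r\|/\|r\|\ge\epsilon\bar g-O(\epsilon^2)-o(1)$. Choose $\eta$ small, then $\epsilon$ with $\max\mathcal A_\pm=1+\Delta^2$, and then $N$ large. ∎

Thus $\sqrt{\mathcal A-1}$, the variable that collapses the numerical data [10, 12], is asymptotically the exact worst-case breathing amplitude.

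**Contact number –** Let the reference sizes $R_1^0,\dots,R_N^0$ be independent, with densities at most $\rho$ on an interval $[a,b]$, where $a>0$. Fix $0<\Delta<1$. A *$\Delta$-packing* is a packing of any $N'\le N$ of the labelled particles such that

$$
\mathcal A_i\le1+\Delta^2,\qquad r_i\in[a/2,2b],\qquad\sum_i(r_i-R_i^0)^2\le\Delta^2\sum_i(R_i^0)^2 ,
$$

with sums over the particles used. This includes rigid, deformable and breathing particles. Shapes and orientations may depend on all the sizes, and rattlers may be omitted. If the contact graph $G$ has $E$ edges, set $z=2E/N'$ and let $X=\max(E-2N',0)$ be the number of excess contacts.

Let $\mathbf y_i$ be initial positions, fixed independently of the sizes, and define

$$
\kappa=\frac1N\sum_{i<j}(1+|\mathbf y_i-\mathbf y_j|)^{-3},\qquad\Lambda=\frac1N\sum_{ij\in G}\log(1+|\mathbf y_i-\mathbf y_j|).
$$

We call the initial positions well spread if $\kappa$ is bounded, as it is for a lattice or for typical uniform points at fixed density. The quantity $\Lambda$ measures how much the protocol has mixed the particles.

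**Theorem 2.** *For such random sizes there is a constant $C=C(a,b,\rho)$ with the following properties, for all $N$ and $0<\Delta<1$.*

*(a) With probability at least $1-e^{-N}$, all $\Delta$-packings simultaneously satisfy*

$$
\frac XN\le\frac{C+\kappa+3\Lambda}{\log(1/\Delta)}. \tag{9}
$$

*(b) For any possibly random rule that produces a $\Delta$-packing, the mutual information between the sizes and the contact graph satisfies*

$$
I(R^0;G)\ge\mathbb E[X]\log(1/\Delta)-CN. \tag{10}
$$

The proof needs a volume estimate that loses only a constant factor per particle. We obtain it by Vitushkin's slicing method [25]. We use Milnor's bound [26]: a subset of $\mathbb R^M$ defined by equations of degree at most two has at most $3^M$ components.

**Lemma 4.** *Let $Z$ be a union of components of such a set. Suppose that its projection $Y$ on the first $n$ coordinates has dimension at most $m<n$. For $B\ge1$, the points of norm at most $B\sqrt n$ at distance less than $B\Delta\sqrt n$ from $Y$ have volume at most $3^MC_B^n\Delta^{n-m}$.*

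*Proof.* Take a cubic grid of mesh $\Delta$. The projection of $Y$ on any $m+1$ coordinates is null. After a generic shift of the grid, $Y$ therefore misses all faces of codimension greater than $m$.

We count the cubes that contain a point of $Y$ of norm at most $2B\sqrt n$. They lie in the ball of radius $3B\sqrt n$. In each cube, choose a face $F$ of least dimension that meets $Y$, and let $H$ be its affine hull. The set $Y$ avoids the relative boundary of $F$. Hence some component of the part of $Z$ above $H$ projects into the relative interior of $F$. By Milnor's bound, each $H$ accounts for at most $3^M$ chosen faces. Each face lies in at most $2^n$ cubes.

The flat $H$ is specified by $k\le m$ coordinates and their grid values. There are at most $2^n$ choices of coordinates. Along one axis, $\sum_ye^{-y^2}\le1+\sqrt\pi/\Delta\le3/\Delta$, where $y$ runs over the grid values. So there are at most $e^{9B^2n}(3/\Delta)^k$ choices of values whose squares sum to at most $9B^2n$.

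Altogether there are at most $3^MC_B^n\Delta^{-m}$ cubes. The balls of radius $2B\Delta\sqrt n$ about their centers cover the set in question, and each has volume at most $(2B\Delta\sqrt{2\pi e})^n$. ∎

*Proof of Theorem 2.* We first show that, for each labelled graph $G$, the sizes for which $G$ is realized by a $\Delta$-packing lie in an event $\Omega_G$ with

$$
\mathbb P(\Omega_G)\le C^N\Delta^X. \tag{11}
$$

We may assume that $X>0$ and that $G$ is planar. Particle diameters are bounded above and areas are bounded below, so we may also assume that all degrees are at most some $q=q(a,b)$.

By Theorem 1, a $\Delta$-packing gives a disk packing with graph $G$ and radii $R$ such that $\|R-R^0\|\le3b\Delta\sqrt{N'}$. The plane drawings of $G$ have at most $(q!)^N$ systems of cyclic orders at the vertices. Fix one, and consider the quadratic equations

$$
\begin{aligned}
&|\mathbf x_i-\mathbf x_j|^2=(R_i+R_j)^2 &&\text{for } ij\in G,\\
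&R_i=\xi_i^2,\quad\xi_i\eta_i=1 &&\text{for each } i,\\
&|\mathbf x_j-\mathbf x_k|^2=(R_j+R_k)^2+\zeta_{ijk}^2 &&\text{for } j\ne k\text{ consecutive around } i.
\end{aligned}
$$

They involve at most $11N'$ real variables. The second line makes the radii positive. The third makes consecutive vectors $\mathbf n_{ij}=(\mathbf x_j-\mathbf x_i)/|\mathbf x_j-\mathbf x_i|$ distinct.

Let $Z$ be the set of solutions on which these vectors form a network with the chosen cyclic orders. This condition is closed. It is also open, because its inequalities are strict on the solution set. Thus $Z$ is a union of components, and every disk packing with these orders lifts to $Z$.

By Lemma 1, the $E$ contact equations have independent gradients in $(\mathbf x,R)$ at every point of $Z$. The radii of points of $Z$ therefore form a set of dimension at most $3N'-E=N'-X$. Lemma 4 with $n=N'$, together with the density bound, gives Eq. (11).

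Summing over all vertex sets and graphs, we have $\sum_Ge^{-3N\Lambda(G)}\le2^Ne^{\kappa N}$. Hence

$$
\mathbb E\sum_G\mathbf 1_{\Omega_G}\,\Delta^{-X(G)}e^{-3N\Lambda(G)}\le(2C)^Ne^{\kappa N},
$$

and Markov's inequality proves (a).

For (b), let $\psi=X\log(1/\Delta)$ when $R^0\in\Omega_G$, and $\psi=-\infty$ otherwise. Let $\mathbb E_0$ denote expectation under the product of the laws of $R^0$ and $G$. Eq. (11) gives $\mathbb E_0e^\psi\le C^N$. The entropy inequality $I\ge\mathbb E\psi-\log\mathbb E_0e^\psi$ then gives Eq. (10). ∎

If particle $i$ ends at distance $u_i$ from $\mathbf y_i$, then $\Lambda\le C+qN^{-1}\sum_i\log(1+u_i)$. Suppose that this mean and $\kappa$ are bounded, and that $N'/N$ is bounded below. Then, with probability at least $1-e^{-N}$,

$$
z\le4+\frac{C'}{\log(1/\Delta)}, \tag{12}
$$

with $C'$ independent of $N$, $\Delta$ and the shapes. A periodic square box of side $O(\sqrt N)$ adds only $O(N^{-1/2})$, as one sees by deleting the particles that meet its sides.

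For small $\Delta$, such packings miss Maxwell's count of $3N'$ by almost one contact per particle. Jammed packings of smooth strictly convex particles have $z\ge4$ in the large-system limit [9]. Under these hypotheses their contact number therefore tends to $4$ when $N\to\infty$ first and $\Delta\to0$ afterwards.

The dependence on mixing cannot be removed. For $0\le\epsilon\le\Delta/40$, the particle with support function $\varrho[1+\epsilon(1-\cos6\theta)]$ has $\mathcal A\le1+\Delta^2$. It touches the six sides of the regular hexagon of inradius $\varrho$ at their midpoints. Its size $\varrho[(1+\epsilon)^2-35\epsilon^2/2]^{1/2}$ sweeps an interval of length of order $\Delta$. So particles whose sizes fall in one such interval can form a triangular crystal.

Start from a square lattice and divide it into square blocks of $\lceil1/\Delta\rceil^2$ particles. In a fraction $\nu$ of the blocks, sort the particles into $O(1/\Delta)$ size classes and crystallize each class. Omit the other blocks. A class of $k$ particles gives $3k-O(\sqrt k)$ contacts, and the graph is determined by the classes. Therefore

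$$
X\ge\nu N(1-C\sqrt\Delta),\qquad I\le\nu N\log(C/\Delta),\qquad\Lambda\le C\nu\log(C/\Delta).
$$

Taking $\nu=1$ gives $z\to6$ and shows that the coefficient of $\log(1/\Delta)$ in Eq. (10) is optimal. Taking $\nu\approx1/\log(1/\Delta)$ shows that Eq. (9) has the right order at bounded $\Lambda$. These examples need not be jammed. Simulations that swap and adjust sizes do, however, produce jammed ellipses with $z$ very close to $6$ [27].

**Vibrational spectrum –** Consider a planar packing of $N$ breathing disks with $E$ contacts, and put $\delta z=2E/N-4$. As in Ref. [12], we use the coordinates $\mathbf x_i$ and $R_i/\Delta$. At zero pressure, the Hessian is the quadratic form

$$
\|\mathcal B(\mathbf u,v)\|^2=\sum_{ij\in G}\big[\mathbf n_{ij}\cdot(\mathbf u_j-\mathbf u_i)-\Delta(v_i+v_j)\big]^2, \tag{13}
$$

whose eigenvalues are the squared frequencies. Ref. [12] predicts $N(1-\delta z/2)$ zero modes and a band of $N\delta z/2$ modes at $\omega\sim\Delta$.

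**Theorem 3.** *Let $0<\Delta\le1$. There are constants $c,C>0$, depending only on a bound for the ratio of the largest to the smallest radius, such that the form (13) has:*

*(a) exactly $N(1-\delta z/2)$ zero modes;*

*(b) at least $N\delta z/2$ frequencies in $(0,C\Delta]$;*

*(c) at most $CN\omega$ frequencies in $(0,\omega]$, for every $\omega\le c\Delta$.*

Part (a) is the rank theorem of Ref. [6], and (b) is a dimension count. The new part is (c), which keeps the band away from zero. It shows that at least $N(\delta z/2-O(\Delta))$ frequencies lie in $[c\Delta,C\Delta]$. This is the predicted weight to leading order whenever $\delta z\gg\Delta$.

*Proof.* For arbitrary edge values $f$, put $\mathbf F_i=\sum_jf_{ij}\mathbf n_{ij}$ and $Q_i=\sum_jf_{ij}$. Then

$$
\|\mathcal B^Tf\|^2=\|\mathbf F\|^2+\Delta^2\|Q\|^2 .
$$

Lemma 1 shows that $\mathcal B^T$ is injective. This proves (a), and the nonzero frequencies are the singular values of $\mathcal B^T$.

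The bound on the size ratio separates the normals at each disk by a fixed angle, and so bounds the degrees by some $q$. The subspace $\mathbf F=0$ has dimension at least $E-2N$, and on it $\|\mathcal B^Tf\|\le\sqrt{2q}\,\Delta\|f\|$. This proves (b).

For (c), first consider one disk. If $\mathbf F_i=0$, $Q_i=0$ and its forces are not all zero, then $T_i(f\mathbf n)<0$ by Eqs. (1) and (5). It follows that

$$
T_i(f\mathbf n)\le-c\sum_jf_{ij}^2+C\big(|\mathbf F_i|^2+Q_i^2\big). \tag{14}
$$

Indeed, the configurations of separated normals form a compact set. Counterexamples with $\sum_jf_{ij}^2=1$, $c\to0$ and $C\to\infty$ would therefore have a limit point with $\mathbf F_i=0$, $Q_i=0$ and $T_i\ge0$.

Fix an integer $m\ge1/\Delta$ and a rooted spanning tree of each component of $G$. Repeatedly remove a minimal subtree that consists of a vertex and its remaining descendants and has at least $m$ vertices. This gives at most $N/m$ pieces, each with at most $qm$ vertices. In each component it leaves at most one further piece, with fewer than $m$ vertices.

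Require $\sum_i\mathbf F_i=0$ on each removed piece. These are at most $2N/m$ linear conditions on $f$. The sum then vanishes on the leftover pieces too, because it vanishes on each component.

By routing forces along the tree of each piece, we obtain vectors $\mathbf g_{ij}=-\mathbf g_{ji}$ with $\sum_j\mathbf g_{ij}=-\mathbf F_i$. Each $|\mathbf g_{ij}|$ is at most the sum of $|\mathbf F_k|$ over its piece, so $\|\mathbf g\|\le qm\|\mathbf F\|$. Eq. (4) applies to $f\mathbf n+\mathbf g$. Together with Eq. (14), it gives

$$
c\|f\|^2\le C\big(\|\mathbf F\|^2+\|Q\|^2+\|f\|\|\mathbf g\|+\|\mathbf g\|^2\big).
$$

Hence $\|f\|^2\le C(m^2\|\mathbf F\|^2+\|Q\|^2)\le Cm^2\|\mathcal B^Tf\|^2$ on a subspace of codimension at most $2N/m$. By the min–max principle, at most $2N/m$ nonzero frequencies lie below $c_0/m$, for some $c_0>0$. For $\omega\le c_0\Delta/4$, take $m=\lfloor c_0/(2\omega)\rfloor$. ∎

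**Higher dimensions –** Theorem 1 does not extend to three dimensions, even if the radii may change by any amount.

**Proposition 2.** *In $\mathbb R^3$ there are packings of smooth convex bodies, with shapes arbitrarily close to a ball and unrestricted size ratio, whose contact graph is realized by no packing of balls.*

*Proof.* Place $k$ unit balls in a touching ring, with centers on a horizontal circle of radius $\varrho=1/\sin(\pi/k)$. In the same plane, place $k$ more unit balls outside the ring, each touching two consecutive inner ones. Add two balls of radius $(\varrho^2-1)/2$, above and below, which touch each other at the center of the ring. They also touch every inner ball.

Each outer ball is within $O(1/k)$ of its two outer neighbors and of both large balls. Close these gaps by adding four smooth bumps, of $C^2$ norm $O(1/k)$, to its support function. The small bodies can now be numbered modulo $2k$ so that $j$ touches $j+1$, $j+2$ and both large balls.

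Suppose that balls realize this graph. Following an observation of Kirkpatrick and Rote (see Ref. [28]), invert at the contact point of the two distinguished balls. They become parallel half-spaces, and the others become congruent balls with coplanar centers. Any three consecutive centers form an equilateral triangle. Centers $j$ and $j+3$ are distinct, so the triangles form a straight strip. Such a strip cannot close up. ∎

The counting argument does extend to every dimension if the disorder is attached to pairs. Suppose that each pair has an independent diameter $\sigma_{ij}\in[a,b]$ with bounded density. Suppose also that degrees are bounded and that a contact requires $\big||\mathbf x_i-\mathbf x_j|-\sigma_{ij}\big|\le\Delta$. The solutions $(l,\mathbf x)$ of $l_{ij}^2=|\mathbf x_i-\mathbf x_j|^2$, $ij\in G$, form a set of dimension $dN'$. Lemma 4 with $n=E$ gives Eq. (11) with $X=\max(E-dN',0)$. Theorem 2 follows for this model, with $\sigma$ in place of $R^0$.

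**Conclusions –** In two dimensions, every contact network of convex particles without corners is also a contact network of breathing disks, with amplitude at most the largest $\sqrt{\mathcal A-1}$. For independent, continuously distributed sizes, each excess contact then requires $\log(1/\Delta)$ nats of information about the sizes, up to a constant per particle. Protocols with bounded mixing lack this information, so their packings are hypostatic at small asphericity in the thermodynamic limit.

Two questions remain open. We have not proved that a specific compression algorithm keeps $\Lambda$ bounded, although $\Lambda$ can be measured directly in a simulation. Our arguments also make no use of mechanical stability, which is the mechanism proposed in Ref. [12] for the sharper law $\delta z\sim\Delta^{1/2}$.

**References**

1. O'Hern CS, Silbert LE, Liu AJ, Nagel SR (2003) Jamming at zero temperature and zero applied stress. *Phys. Rev. E* 68:011306.
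2. Wyart M, Silbert LE, Nagel SR, Witten TA (2005) Effects of compression on the vibrational modes of marginally jammed solids. *Phys. Rev. E* 72:051306.
3. Parisi G, Zamponi F (2026) A proof of an identity for the critical exponents of jamming. arXiv:2606.03300.
4. OpenAI (2026) Microscopic jamming in the negative spherical perceptron. Preprint, github.com/openai/math.
5. Connelly R, Gortler SJ, Solomonides E, Yampolskaya M (2020) The isostatic conjecture. *Discrete Comput. Geom.* 64:734.
6. Connelly R, Gortler SJ, Theran L (2019) Rigidity for sticky discs. *Proc. R. Soc. A* 475:20180773.
7. Dewar S (2020) Homothetic packings of centrally symmetric convex bodies. arXiv:2011.03436.
8. Donev A, et al. (2004) Improving the density of jammed disordered packings using ellipsoids. *Science* 303:990.
9. Donev A, Connelly R, Stillinger FH, Torquato S (2007) Underconstrained jammed packings of nonspherical hard particles. *Phys. Rev. E* 75:051304.
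10. VanderWerf K, Jin W, Shattuck MD, O'Hern CS (2018) Hypostatic jammed packings of frictionless nonspherical particles. *Phys. Rev. E* 97:012909.
11. Mailman M, Schreck CF, O'Hern CS, Chakraborty B (2009) Jamming in systems composed of frictionless ellipse-shaped particles. *Phys. Rev. Lett.* 102:255501.
12. Brito C, Ikeda H, Urbani P, Wyart M, Zamponi F (2018) Universality of jamming of nonspherical particles. *PNAS* 115:11736.
13. Brito C, Lerner E, Wyart M (2018) Theory for swap acceleration near the glass and jamming transitions. *Phys. Rev. X* 8:031050.
14. Ikeda H, Urbani P, Zamponi F (2019) Mean field theory of jamming of nonspherical particles. *J. Phys. A* 52:344001.
15. Ikeda H, Brito C, Wyart M (2019) Infinitesimal asphericity changes the universality of the jamming transition. arXiv:1908.02091.
16. Koebe P (1936) Kontaktprobleme der konformen Abbildung. *Ber. Sächs. Akad. Wiss. Leipzig* 88:141.
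17. Schramm O (1990) Combinatorially prescribed packings and applications to conformal and quasiconformal maps. Thesis, Princeton; arXiv:0709.0710.
18. Tighe BP, van Eerd ART, Vlugt TJH (2008) Entropy maximization in the force network ensemble for granular solids. *Phys. Rev. Lett.* 100:238001.
19. Bavard C, Ghys É (1992) Polygones du plan et polyèdres hyperboliques. *Geom. Dedicata* 43:207.
20. Debin C, Fillastre F (2022) Hyperbolic geometry of shapes of convex bodies. *Groups Geom. Dyn.* 16:115.
21. Filliman P (1992) Rigidity and the Alexandrov–Fenchel inequality. *Monatsh. Math.* 113:1.
22. Schneider R (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. (Cambridge University Press).
23. Dontchev AL, Rockafellar RT (2014) *Implicit Functions and Solution Mappings*, 2nd ed. (Springer).
24. Rodin B, Sullivan D (1987) The convergence of circle packings to the Riemann mapping. *J. Differential Geom.* 26:349.
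25. Yomdin Y, Comte G (2004) *Tame Geometry with Application in Smooth Analysis* (Springer).
26. Milnor J (1964) On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15:275.
27. Trlak KG, de Silva DS, Torquato S, Hoy RS (2026) Denser-than-crystalline disordered polydisperse ellipse packings. arXiv:2610.20953.
28. Hliněný P, Kratochvíl J (2001) Representing graphs by disks and balls. *Discrete Math.* 229:101.
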